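# Error Bounds of Sharp Order for Quadratically Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimization of a possibly nonconvex quadratic function over an intersection of $m$ ellipsoids in $\mathbf R^n$. Let $\kappa(n,m)$ be the worst-case exponent with which the objective gap bounds the distance from a feasible point to the optimal solution set. It is known that $\kappa(n,1)=4$ for $n\ge2$. We prove that, for every fixed $m\ge2$, the exact order of $\kappa(n,m)$ is $n^m$. In particular, the two-trust-region subproblem has no dimension-free exponent. The lower bound holds for problems with exactly two solutions, both satisfying linear independence and strict complementarity. The upper bound needs no constraint qualification and allows nonisolated solutions. It follows from an error bound on compact sets for arbitrary finite systems of polynomial inequalities of degree at most $d$, with exponent at most $d(2d-1)^{n-1}$. The order $n^m$ is also exact for error bounds near the solution set in terms of the merit function of sequential quadratic programming (SQP).

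## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in S\},\qquad S=\{x\in\mathbf R^n\mid c_i(x)\le0,\ i=1,\dots,m\},\tag{NP}$$

where $f$ is a quadratic function, possibly nonconvex, and the $c_i$ are convex quadratic functions. The optimal value is $f^*$, and the optimal solution set $S^*$ is assumed nonempty. We call (NP) *ellipsoidal* if every $c_i$ is strictly convex. For $m=1$ this is the trust region subproblem. For $m=2$ it is the two-trust-region subproblem, which arises in the SQP method of Celis, Dennis, and Tapia [2].

At $x\in S$, the SQP subproblem defines the merit function

$$\phi(x)=\max\Big\{-\langle\nabla f(x),y\rangle-\tfrac12\langle B(x)y,y\rangle\ \Big|\ \langle\nabla c_i(x),y\rangle\le0\text{ whenever }c_i(x)=0\Big\},\tag{1}$$

where $B(x)$ is symmetric with eigenvalues in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

Zhao, Song, and Liu [1], working with general smooth data, showed that $\phi$ bounds the projected gradient. They also showed that $\phi$ locally bounds the distance to $S^*$ when the problem is convex and has weak sharp minima. Weak sharpness [3], which underlies finite termination, is the case $\kappa=1$ of

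$$\operatorname{dist}(x,S^*)^\kappa\le\gamma\,(f(x)-f^*),\qquad\forall x\in S.\tag{2}$$

It usually fails when the constraints are curved. We ask what a small objective gap, or a small value of $\phi$, still guarantees when both convexity of $f$ and sharpness are dropped. Define $\kappa(n,m)$ as the infimum of the numbers $\kappa>0$ such that every ellipsoidal problem with $n$ variables and $m$ constraints satisfies (2). The constant $\gamma$ may depend on the problem.

In the cases understood so far, the exponent does not depend on $n$. For convex quadratic systems, Wang and Pang [4] obtained a power of two that is bounded in terms of the number of inequalities. For one nonconvex quadratic function on a polyhedron, Luo and Sturm [5] obtained the local exponent $2$. For the trust region subproblem, Jiang and Li [6] obtained the exponent $4$. Recent work [7, 8] gives gradient exponents for other problems with one quadratic constraint. These results suggest that each quadratic function costs at most one square root, so that $\kappa(n,m)\le2^{m+1}$. We show that this fails for every $m\ge2$.

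The estimates for general systems of $p$ polynomial inequalities of degree $d$ are exponential in $n$. Kollár [9] obtained the exponent $\binom{n-1}{\lfloor(n-1)/2\rfloor}d^n$ at an isolated solution. For arbitrary solution sets, Li, Mordukhovich, and Pham [10] obtained $(d+1)(3d)^{n+p-1}$. Basu and Mohammad-Nezhad [11] removed the dependence on $p$, with exponent $d^{O(n^2)}$. On the other hand, a fixed number of quadrics is known to have algorithmic and algebraic complexity polynomial in $n$ [12, 13]. To our knowledge, it was not known whether $\kappa(n,2)$ is bounded.

Our main results are the following.

(1) Every consistent finite system of polynomial inequalities of degree at most $d$, where $d\ge2$, has an error bound on compact sets with an explicit exponent (Theorem 5). This exponent exceeds neither Kollár's exponent nor $d(2d-1)^{n-1}$, whatever the number of inequalities and the shape of the solution set. It gives $\kappa(n,m)\le2^{m+1}\binom{n-1}{m}$ when $2n\ge3m$.

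(2) For every fixed $m\ge2$, we have $\kappa(n,m)=\Theta(n^m)$ as $n\to\infty$ (Theorems 11 and 12). In particular,

$$2\Big\lfloor\frac{n-1}{12}\Big\rfloor^2\le\kappa(n,2)\le4(n-1)(n-2),\qquad n\ge25.\tag{3}$$

(3) For ellipsoidal problems and fixed $m\ge2$, the worst-case exponent in an error bound near $S^*$ in terms of $\phi$ also has order $n^m$ (Corollaries 7 and 13).

The upper bound is proved by minimizing the residual over a small, well-placed cube. Slicing by affine subspaces is used in [9] and in the theory of Vitushkin variations [14], which suggested this argument. The lower bound uses several classical devices: the chain $x_{i+1}=x_i^a$ (see [9, 11]), Lyapunov–Schmidt reduction, unfolding of a degenerate critical point, and Clifford matrices. The new point is that they can be combined so that each of the $m$ constraints contributes a factor of order $n$.

Section 2 fixes notation and records two known facts. Section 3 proves the error bounds, and Section 4 proves that their order is sharp.

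## 2. Definitions and Notation

We use the Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. "Quadratic" means of degree at most two. A *cube* is closed and has edges parallel to the coordinate axes. The Chebyshev polynomials $\mathsf T_j$ are defined by $\mathsf T_j(\cos\vartheta)=\cos j\vartheta$. For $s\ge1$ and $d\ge2$, put

$$D(n,s,d)=\max_{1\le j\le\min\{s,n\}}\binom{n-1}{j-1}d^j(d-1)^{n-j}.\tag{4}$$

The binomial theorem gives $D(n,s,d)\le d(2d-1)^{n-1}$.

The tangent and normal cones of $S$ at $x$ are $T_S(x)$ and $N_S(x)$. The *projected gradient* $\nabla_Sf(x)$ is the projection of $-\nabla f(x)$ onto $T_S(x)$. Its norm equals $\operatorname{dist}(0,\nabla f(x)+N_S(x))$. Up to the constants, the next lemma follows from [1, Theorems 7 and 9].

**Lemma 1.** *For $x\in S$, one has $\|\nabla_Sf(x)\|^2\le2\lambda_{\max}\phi(x)$. Under Slater's condition, one also has $2\lambda_{\min}\phi(x)\le\|\nabla_Sf(x)\|^2$.*

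*Proof.* The cone in (1) contains $T_S(x)$, and equals it under Slater's condition. For $\lambda>0$, the maximum of $-\langle\nabla f(x),y\rangle-\lambda\|y\|^2/2$ over $T_S(x)$ is $\|\nabla_Sf(x)\|^2/(2\lambda)$. $\square$

We also need the discriminant of several forms. The following statement, including the weight $b$, is due to Benoist [15]; see also Nie [16].

**Lemma 2.** *Let $1\le j\le\nu+1$, and let $d_1,\dots,d_j$ be positive integers, not all equal to $1$ unless $j=\nu+1$. Consider tuples $G=(G_1,\dots,G_j)$ of forms of these degrees in $z_0,\dots,z_\nu$. There is a nonzero real polynomial $\Delta$ in their coefficients with the following properties.*

*(i) $\Delta(G)=0$ if the $G_i$ have a common zero $z\ne0$ at which their gradients are linearly dependent.*

*(ii) $\Delta(G\circ A)=(\det A)^b\Delta(G)$ for every invertible matrix $A$, where, with $0^0=1$,*

$$b=d_1\cdots d_j\sum_{i_1+\dots+i_j=\nu+1-j}(d_1-1)^{i_1}\cdots(d_j-1)^{i_j}.\tag{5}$$

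For $j=\nu+1$, the polynomial $\Delta$ is the resultant.

## 3. Error Bound

Let $g_1,\dots,g_p$ be real polynomials on $\mathbf R^n$ of degree at most $d$, of which at most $s$ are not affine. Here $d\ge2$ and $s\ge1$. Write

$$g=\max_ig_i,\qquad Z=\{x\mid g(x)\le0\},\qquad D=D(n,s,d).$$

### 3.1. Minimal Values on Cubes

**Lemma 3.** *There is a finite set $\mathcal P$ of nonzero polynomials $\Pi(x,v)$, each of degree at most $D$ in $x$, with the following property. For every cube $\mathcal C$, there are $\Pi\in\mathcal P$ and a vertex $\bar x$ of $\mathcal C$ such that $\Pi(\bar x,\min_{\mathcal C}g)=0$.*

*Proof.* Put $d_i=1$ if $g_i$ is affine, and $d_i=d$ otherwise. A *pattern* consists of a splitting $x=(y,z)$ of the coordinates, with $z\in\mathbf R^\nu$ and $0\le\nu\le n$, together with a set $I\subset\{1,\dots,p\}$ such that $1\le|I|\le\nu+1$. Call the pattern *exceptional* if $|I|\le\nu$ and $d_i=1$ for all $i\in I$.

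Choose real polynomials $g_i^\ell\to g_i$, as $\ell\to\infty$, with $\deg g_i^\ell\le d_i$. For each nonexceptional pattern, define

$$\Pi^\ell(y,v)=\Delta\big((g_i^\ell(y,\cdot)-v)_{i\in I}\big),\tag{6}$$

where the $i$th polynomial is homogenized in $z$ to degree $d_i$ by a variable $z_0$. A generic choice of the $g_i^\ell$ ensures two things:

- $\Pi^\ell(0,0)\ne0$ for every nonexceptional pattern;
- the constant vectors $\nabla_zg_i^\ell$, $i\in I$, are linearly independent for every exceptional pattern.

We estimate the degree of (6). In each homogenized polynomial, the coefficient of a monomial $z_0^lz^\alpha$ has degree at most $l$ in $(y,v)$. Apply Lemma 2(ii) with $A=\operatorname{diag}(\tau,1,\dots,1)$. It shows that these exponents $l$ add up to $b$ in every monomial of $\Delta$. Hence $\deg\Pi^\ell\le b$.

If $\nu=n$, there are no variables $y$. Suppose $\nu\le n-1$, and let $I$ contain $j$ indices with $d_i=d$ and $j'$ indices with $d_i=1$. If $j=0$, then $b=1$. Otherwise, (5) gives

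$$b=\binom{\nu-j'}{j-1}d^j(d-1)^{\nu+1-j-j'}\le D.$$

Thus the degree in $y$ is always at most $D$.

Normalize each $\Pi^\ell$ so that its coefficient vector has norm one. Along a subsequence, it converges to a nonzero polynomial $\Pi$, simultaneously for all nonexceptional patterns. Let $\mathcal P$ be the set of these limits, regarded as polynomials in $(x,v)$.

Now fix a cube $\mathcal C$, and let $v_\ell=\min_{\mathcal C}\max_ig_i^\ell$. Then $v_\ell\to\min_{\mathcal C}g$. A minimizer lies in the relative interior of some face of $\mathcal C$. Let $y$ be the coordinates fixed on this face and $z\in\mathbf R^\nu$ the free coordinates.

At the minimizer, $0$ is a convex combination of the $z$-gradients of the functions that attain the maximum. By Carathéodory's theorem, there is a set $I$ of at most $\nu+1$ such functions whose $z$-gradients are linearly dependent. The resulting pattern is not exceptional. By Euler's identity, the homogenizations of the $g_i^\ell(y,\cdot)-v_\ell$, $i\in I$, have dependent gradients at their common zero $(1,z)$. Hence $\Pi^\ell(y,v_\ell)=0$.

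The same face and the same $I$ occur for infinitely many $\ell$. Passing to the limit proves the claim, with $\bar x$ any vertex of that face. $\square$

**Lemma 4.** *Let $\mathcal R$ be a finite set of nonzero polynomials on $\mathbf R^n$ of degree at most $D$. There is $c>0$ such that, for every $x\in\mathbf R^n$ and $0<\rho\le1$, some cube of side $\rho$ containing $x$ satisfies*

$$|R(\bar x)|\ge c\rho^D\quad\text{for all of its vertices }\bar x\text{ and all }R\in\mathcal R.\tag{7}$$

*Proof.* Let $\|\cdot\|_\infty$ be the maximum norm of polynomials on $[0,1]^n$. For $R\in\mathcal R$ and $\sigma\in\{0,1\}^n$, put $R_\sigma(\tau)=R(x+\rho(\tau-\sigma))$. The highest homogeneous part of $R_\sigma$ is $\rho^{\deg R}$ times that of $R$. By equivalence of norms, $\|R_\sigma\|_\infty\ge c'\rho^D$, with $c'>0$ independent of $x$ and $\rho$.

Consider the product of the $2^n|\mathcal R|$ polynomials $R_\sigma/\|R_\sigma\|_\infty$. A product of nonzero polynomials is nonzero, so compactness bounds its norm below by some $c''>0$ depending only on $n$, $D$, and $|\mathcal R|$. Choose $\tau\in[0,1]^n$ at which this norm is attained. Each factor has modulus at most $1$ there, and therefore at least $c''$. The cube $x+\rho(\tau-[0,1]^n)$ satisfies (7) with $c=c'c''$. $\square$

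### 3.2. Error Bound

**Theorem 5.** *Suppose that $Z\neq\emptyset$. For every compact $X\subset\mathbf R^n$, there is $\gamma>0$ such that*

$$\operatorname{dist}(x,Z)^{D(n,s,d)}\le\gamma\max\{0,g_1(x),\dots,g_p(x)\},\qquad\forall x\in X.\tag{8}$$

*Proof.* Write each polynomial of Lemma 3 as

$$\Pi(x,v)=v^l\big(R(x)+v\,\Pi_1(x,v)\big),\qquad R\ne0.$$

Let $\mathcal R$ be the set of these polynomials $R$. Their degrees are at most $D$. Choose $L\ge2\sqrt n$ with $\operatorname{dist}(\cdot,Z)\le L$ on $X$.

Given $x\in X\setminus Z$, put $\rho=\operatorname{dist}(x,Z)/L$ and take the cube $\mathcal C$ of Lemma 4. It contains $x$ and misses $Z$. Hence $v=\min_{\mathcal C}g$ satisfies $0<v\le g(x)$.

By Lemma 3, some vertex $\bar x$ and some $\Pi$ satisfy $R(\bar x)=-v\,\Pi_1(\bar x,v)$. The pair $(\bar x,v)$ stays in a bounded set as $x$ ranges over $X$. Therefore, for a constant $L'$,

$$c\rho^D\le|R(\bar x)|\le L'v\le L'g(x).$$

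This proves (8). $\square$

**Corollary 6.** *For (NP) and every compact $X\subset\mathbf R^n$, there is $\gamma>0$ such that*

$$\operatorname{dist}(x,S^*)^{D(n,m+1,2)}\le\gamma\max\{0,\ f(x)-f^*,\ c_1(x),\dots,c_m(x)\},\qquad\forall x\in X.\tag{9}$$

*If $2n\ge3m$, then $D(n,m+1,2)=2^{m+1}\binom{n-1}{m}$.*

*Proof.* Apply Theorem 5 to $f-f^*,c_1,\dots,c_m$. For $d=2$, the ratio of the terms with indices $j+1$ and $j$ in (4) is $2(n-j)/j$. This ratio is at least $1$ when $3j\le2n$. $\square$

This proof does not use convexity, and additional affine constraints do not change the exponent. With affine constraints only, it gives the exponent $2$ of [5].

**Corollary 7.** *If $S$ is compact, there are $\alpha,\gamma>0$ such that*

$$\operatorname{dist}(x,S^*)^{2D(n,m+1,2)}\le\gamma\,\phi(x)\qquad\text{for all }x\in S\text{ with }f(x)\le f^*+\alpha.\tag{10}$$

*Proof.* We use the Łojasiewicz inequality for subanalytic functions that are continuous on a closed domain [17, Theorem 3.1]. Near each point of $S^*$, it gives $\theta\in[0,1)$ and $L>0$ such that $(f(x)-f^*)^\theta\le L\|\nabla_Sf(x)\|$ for $x\in S\setminus S^*$. By compactness, there are $\alpha\in(0,1]$ and $L'$ such that $f(x)-f^*\le L'\|\nabla_Sf(x)\|$ whenever $x\in S$ and $f(x)\le f^*+\alpha$. Now apply (9) and Lemma 1. $\square$

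## 4. Sharpness of the Order

Fix integers $m\ge2$ and $a\ge2$, and put

$$k=m-1,\qquad N=2^k,\qquad K=2a^2.$$

We first construct a trust region subproblem with one parameter whose optimal value vanishes to order $K$. We then pass to $k$ parameters, which multiplies the order by $a^{k-1}$. Finally, we exchange each parameter for an ellipsoidal constraint.

Fix a unit vector $e\in\mathbf R^N$ and skew-symmetric $N\times N$ matrices $J_1,\dots,J_k$ satisfying

$$J_iJ_l+J_lJ_i=-2\delta_{il}I.\tag{11}$$

One may take the left multiplications by the generators of the Clifford algebra, written in its monomial basis. Put $J=J_1$.

The variables are $x=(u,u')$, where $u$ consists of the following $(k+2)a$ vectors of $\mathbf R^N$:

$$p_j\ \ (1\le j\le2a),\qquad w_j\ \ (1\le j\le a),\qquad h_{ij}\ \ (1\le i\le k-1,\ 1\le j\le a).$$

The vector $u'$ consists of corresponding blocks $p_j'$, $w_j'$, $h_{ij}'$. Thus $x$ has dimension $2^m(m+1)a$. For $m=2$, the blocks $h_{ij}$ and $h'_{ij}$ are absent. Write $w=(w_1,\dots,w_a)$ and

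$$E_\varepsilon=\{x\mid g_0(x)=0\},\qquad g_0(x)=\|u\|^2+\varepsilon^2\|u'\|^2-3a.\tag{12}$$

### 4.1. One Parameter

For $\rho\in\mathbf R$, define the unit vectors

$$W_j(\rho)=\frac{(j^2-\rho^2)e+2j\rho Je}{j^2+\rho^2},\qquad1\le j\le a.$$

Put $W=(W_1,\dots,W_a)$ and $\Omega(\rho)=\prod_{j=1}^a(j^2+\rho^2)$.

**Lemma 8.** *There are affine functions $\Lambda_0,\dots,\Lambda_{2a}$ of $w$, affine functions $X_0,\dots,X_{2a}$ of the numbers $\langle e,p_j\rangle$, and a quadratic function $\Phi_0$ of $w$ and these numbers, with the following properties.*

*(i) $\Lambda_l(W(\rho))=\rho^l/\Omega(\rho)$ for all $\rho$.*

*(ii) If $\langle e,p_j\rangle=\mathsf T_j(\xi)$ for all $j$, and $\rho=\xi^a$, then $X_i=\xi^i$ and*

$$\Phi_0=\sum_{j=1}^a(j^2+\rho^2)\|w_j-W_j(\rho)\|^2+\rho^2(a-\|w\|^2).\tag{13}$$

*Proof.* The functions $1$, $\langle e,W_j\rangle$, $\langle Je,W_j\rangle$ have the same span as $1$, $1/(j^2+\rho^2)$, $\rho/(j^2+\rho^2)$. Partial fractions give (i). The $X_i$ are obtained by expanding $\xi^i$ in Chebyshev polynomials.

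When the squares in (13) are expanded, the terms $\rho^2\|w\|^2$ cancel. Hence (13) holds for

$$\Phi_0=\sum_jj^2(\|w_j\|^2+1)+2aX_{2a}-2\sum_j\big\langle(j^2-X_{2a})e+2jX_aJe,\ w_j\big\rangle,$$

which is quadratic. $\square$

For a real parameter $r$, use the conventions $p_0=e$, $p_0'=re$, $h_{i0}'=\varepsilon re$, and define

$$\begin{aligned}G_\varepsilon(x,r)={}&\|u'-ru\|^2+\varepsilon^2r^2\|u'\|^2\\&+\sum_{j=1}^{2a}\|p_j-p_{j-1}+J(p_j'+p_{j-1}')\|^2+\sum_{i,j}\|h_{ij}-h_{i,j-1}'\|^2.\end{aligned}\tag{14}$$

**Proposition 9.** *There are $\varepsilon>0$ and a quadratic function $\Phi$ of $w$ and the numbers $\langle e,p_j\rangle$ for which $H=G_\varepsilon+\varepsilon\Phi$ has the following properties.*

*(i) $H\ge0$ on $E_\varepsilon\times[0,\infty)$. It has exactly one zero there, and this zero has $r=1$.*

*(ii) There is an analytic arc $x(r)\in E_\varepsilon$, defined near $r=1$, such that $H(x(r),r)=O(|r-1|^K)$.*

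*(iii) On this arc, $h_{ij}=\eta_j(r)e$, where the $\eta_j$ are analytic and $\eta_j(1)\ne0$. The function $\chi(r)=\langle e,p_1\rangle$ satisfies $\chi'(1)\ne0$.*

*Proof.* We use the family

$$\Phi_{\mu,\beta}=\Phi_0+\mu\Lambda_a^2+\sum_{i=0}^{a-1}\sum_{l=0}^{2a-1}\beta_{il}X_i\Lambda_l,\qquad\mu\in\mathbf R,\quad\beta\in\mathbf R^K,\tag{15}$$

and write $H=G_\varepsilon+\varepsilon\Phi_{\mu,\beta}$. We will choose $\mu$ first, and then $\beta$ as a function of $\varepsilon$.

*Step 1: The case $\varepsilon=0$.* Write $G_0=\|\Psi\|^2$, where $\Psi(x,r)$ lists the vectors in the first, third, and fourth terms of (14) at $\varepsilon=0$. The equation $\Psi=0$ means

$$u'=ru,\qquad h_{ij}=0,\qquad p_j=R_r^je,\quad\text{where }R_r=(I+rJ)^{-1}(I-rJ).\tag{16}$$

The matrix $R_r$ is orthogonal, and

$$\langle e,R_r^je\rangle=\mathsf T_j(\xi(r)),\qquad\xi(r)=\frac{1-r^2}{1+r^2}.$$

Note that $\xi(1)=0$ and $\xi'(1)=-1$.

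The zero set $Z_0$ of $G_0$ in $E_0\times\mathbf R$ is therefore parametrized by $r$ and a vector $w$ with $\|w\|^2=a$. On $Z_0$, formula (13) holds with $\rho=\xi(r)^a$, and its last term vanishes. Let $y^\circ\in Z_0$ be the point with $r=1$ and $w=W(0)$.

*Step 2: Local reduction to one variable.* For fixed $(r,w)$, the map $\Psi$ is affine in the remaining variables, between spaces of equal dimension. By (16) it has exactly one zero, so it is bijective. Thus $(\Psi,r,w)$ are analytic coordinates.

Write $w=s\hat w$, with $s>0$ and $\|\hat w\|^2=a$. At $\Psi=0$ and $\varepsilon=0$, we have $g_0=a(s^2-1)$. The implicit function theorem therefore solves $g_0=0$ for $s$. In a fixed neighborhood of $y^\circ$, this gives coordinates $(\Psi,r,\hat w)$ on $E_\varepsilon\times\mathbf R$ for all small $|\varepsilon|$. In these coordinates,

$$H=\|\Psi\|^2+\varepsilon A(\Psi,r,\hat w,\varepsilon,\mu,\beta),$$

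where $A$ is analytic. At $\Psi=0$ and $\varepsilon=0$, the function $A$ equals $\Phi_{\mu,\beta}|_{Z_0}$. Indeed, the only other contribution at $\varepsilon=0$ is $-2r\sum_i\langle e,h_{i1}\rangle$, which vanishes on $Z_0$.

For small $|\varepsilon|$, the function $H$ is strictly convex in $\Psi$ on a fixed ball about $0$. Its minimizer is analytic in the other variables and is $O(\varepsilon)$. The minimal value is thus $\varepsilon\tilde A$, where $\tilde A$ is analytic and equals $\Phi_{\mu,\beta}|_{Z_0}$ at $\varepsilon=0$.

By (13), at $(r,\varepsilon,\mu,\beta)=(1,0,0,0)$ the function $\tilde A$ has a nondegenerate minimum in $\hat w$ at $W(0)$. For nearby parameters, it is strictly convex on a fixed coordinate ball about $W(0)$, and it has a unique minimizer there, which is analytic in the parameters. Denote its minimal value by $V(r,\varepsilon,\mu,\beta)$.

In summary, $V$ is analytic near $(1,0,0,0)$. For $\varepsilon>0$ and fixed $r$, the minimum of $H$ in our coordinate neighborhood is $\varepsilon V$, and it is attained at exactly one point. The neighborhood does not depend on $\varepsilon$.

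*Step 3: Choice of $\mu$ and $\beta$.* At $(\varepsilon,\mu,\beta)=0$, the minimizer is $\hat w=W(\xi(r)^a)$. Differentiation of the minimal value gives

$$\frac{\partial V}{\partial\beta_{il}}(r,0,0,0)=\frac{\xi(r)^{i+al}}{\Omega(\xi(r)^a)}.\tag{17}$$

The orders of vanishing of these $K$ functions at $r=1$ are exactly $0,1,\dots,K-1$. Hence the map

$$\beta\longmapsto\big(\partial_r^jV(1,\varepsilon,\mu,\beta)\big)_{j=0}^{K-1}\tag{18}$$

has an invertible derivative at $(\varepsilon,\mu,\beta)=0$. Fix $\mu>0$ so small that the derivative is also invertible at $(0,\mu,0)$.

For this $\mu$, we claim that $V(r,0,\mu,0)$ vanishes to order exactly $K$ at $r=1$, with positive leading coefficient. Put $\rho=\xi(r)^a$, so that $\rho^{2a}=\xi(r)^K$. Taking $w=W(\rho)$ gives $V\le\mu\rho^{2a}/\Omega(\rho)^2$. Conversely, on $Z_0$,

$$\frac{|\rho|^a}{\Omega(\rho)}=|\Lambda_a(W(\rho))|\le|\Lambda_a(w)|+\|\nabla\Lambda_a\|\,\|w-W(\rho)\|\le L\,\Phi_{\mu,0}^{1/2}$$

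for a constant $L$. This proves the claim.

The implicit function theorem now gives an analytic $\beta(\varepsilon)$, with $\beta(0)=0$, at which (18) vanishes. Therefore

$$V(r,\varepsilon,\mu,\beta(\varepsilon))=(r-1)^K\hat V(r,\varepsilon),\qquad\hat V(1,0)>0,\tag{19}$$

with $\hat V$ analytic. Put $\Phi=\Phi_{\mu,\beta(\varepsilon)}$, and let $x(r,\varepsilon)$ be the point found in Step 2. It is analytic near $(1,0)$, and $(x(r,0),r)\in Z_0$.

For small $\varepsilon>0$, equation (19) proves (ii). Since $K$ is even, it also proves (i) within a neighborhood of $y^\circ$ that does not depend on $\varepsilon$.

*Step 4: Global minimality.* Take any sequence $\varepsilon\downarrow0$ and points $(x,r)\in E_\varepsilon\times[0,\infty)$ with $H(x,r)\le0$. To complete the proof of (i), it suffices to show that $(x,r)\to y^\circ$.

Since $\|u\|^2\le3a$, the values of $\Phi$ are bounded. Hence $G_\varepsilon\to0$ and $\Phi\le0$. It follows from (14) that

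$$(I+rJ)p_j-(I-rJ)p_{j-1}\to0.$$

Since $\|(I+rJ)^{-1}\|\le1$ and $R_r$ is orthogonal, we obtain $p_j-R_r^je\to0$, even if $r$ is unbounded.

Pass to any subsequence on which $u\to\bar u$ and $\xi(r)\to\bar\xi$. Then $\|\bar p_j\|=1$, so $\|\bar w\|^2\le a$. Also $\langle e,\bar p_j\rangle=\mathsf T_j(\bar\xi)$. With $\bar\rho=\bar\xi^a$, formula (13) yields

$$0\ge\Phi_{\mu,0}(\bar u)\ge\|\bar w-W(\bar\rho)\|^2+\mu\Lambda_a(\bar w)^2.$$

Thus $\bar w=W(\bar\rho)$, and Lemma 8(i) gives $\bar\rho=0$. Consequently $r\to1$. Now $G_\varepsilon\to0$ implies $h_{ij}\to0$ and $u'-u\to0$. Hence $(x,r)\to y^\circ$.

*Step 5: Proof of (iii).* At $\varepsilon=0$ we have $\chi=\xi$, so $\chi'(1)\ne0$ for small $\varepsilon$.

For $\varepsilon>0$, the point $x(r,\varepsilon)$ satisfies $\nabla_xH+\lambda\nabla g_0=0$. The multiplier $\lambda=-\langle\nabla_xH,\nabla g_0\rangle/\|\nabla g_0\|^2$ is analytic in $(r,\varepsilon)$ and vanishes at $\varepsilon=0$.

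Since $\Phi$ does not involve the blocks $h_{ij}$ or $h'_{ij}$, the equations for these blocks, for fixed $i$, form a linear system with scalar coefficients independent of $i$. Its right side is $\varepsilon re$ in one position and zero elsewhere. At $\varepsilon=0$, its matrix is that of the positive definite form

$$\|h_{i1}\|^2+\sum_{j=2}^a\|h_{ij}-h'_{i,j-1}\|^2+\sum_{j=1}^a\|h'_{ij}-rh_{ij}\|^2.$$

Solving the system gives $h_{ij}=\varepsilon(r^j+O(\varepsilon))e$, with an analytic scalar factor. Fixing a sufficiently small $\varepsilon>0$ completes the proof. $\square$

### 4.2. Several Parameters

From now on, $\varepsilon$ and $\Phi$ are fixed as in Proposition 9. We replace $r$ by a vector $t\in\mathbf R^k$. The minimal value will depend only on $\|t\|$, while the minimizer will contain high powers of the coordinates of $t/\|t\|$. Put $t^*=(0,\dots,0,1)\in\mathbf R^k$.

**Proposition 10.** *There is a polynomial*

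$$P(x,t)=\langle t,Ct\rangle-2\langle t,Q(x)\rangle+q(x),\tag{20}$$

*with $C$ symmetric positive definite and $q,Q_1,\dots,Q_k$ quadratic, that has the following properties.*

*(i) $P\ge0$ on $E_\varepsilon\times\mathbf R^k$. It has exactly two zeros there, one with $t=t^*$ and one with $t=-t^*$.*

*(ii) For small $\zeta>0$, there are points $(x_\zeta,t_\zeta)\in E_\varepsilon\times\mathbf R^k$ with $\|t_\zeta\pm t^*\|\ge\zeta/2$ and $P(x_\zeta,t_\zeta)=O(\zeta^{2a^m})$.*

*Proof.* Let $\Gamma(t)=\sum_it_iJ_i$, acting on $u$ block by block. By (11), $\Gamma(t)^T\Gamma(t)=\|t\|^2I$. With the conventions $p_0=e$, $p_0'=\Gamma(t)e$, $h_{i0}'=\varepsilon\Gamma(t)e$, put

$$\begin{aligned}P_1(x,t)={}&\|u'\|^2-2\langle u',\Gamma(t)u\rangle+3a\|t\|^2\\&+\sum_{j=1}^{2a}\|p_j-p_{j-1}+p_j'+p_{j-1}'\|^2+\sum_{i,j}\|h_{ij}-J_i^Th_{i,j-1}'\|^2+\varepsilon\Phi.\end{aligned}\tag{21}$$

This has the form (20). On $E_\varepsilon$, its first line equals $\|u'-\Gamma(t)u\|^2+\varepsilon^2\|t\|^2\|u'\|^2$.

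Write $t=r\omega$, with $r\ge0$ and $\|\omega\|=1$. Both $\Gamma(\omega)$ and $J$ are orthogonal complex structures on $\mathbf R^N$. Choosing for each a unitary basis that begins with $e$, we obtain an orthogonal $U$ with $Ue=e$ and $\Gamma(\omega)U=UJ$. Put $O_i=J_i^T\Gamma(\omega)$, and substitute

$$\begin{aligned}p_j&=U\tilde p_j,&w_j&=\tilde w_j,&h_{ij}&=O_i^j\tilde h_{ij},\\p_j'&=UJ\tilde p_j',&w_j'&=\Gamma(\omega)\tilde w_j',&h_{ij}'&=\Gamma(\omega)O_i^j\tilde h_{ij}'.\end{aligned}\tag{22}$$

This substitution is orthogonal on each block. It preserves $E_\varepsilon$ and $\Phi$, and it turns the conventions of (21) into those of (14). Comparing term by term gives

$$P_1(x,r\omega)=H(\tilde x,r),\qquad x\in E_\varepsilon.\tag{23}$$

Let $x[r,\omega]$ be the point for which $\tilde x$ is the point $x(r)$ of Proposition 9. Then $P_1\ge0$ on $E_\varepsilon\times\mathbf R^k$, and its zeros are exactly the points $(x[1,\omega],\omega)$. Moreover,

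$$P_1(x[r,\omega],r\omega)=O(|r-1|^K),\tag{24}$$

uniformly in $\omega$. If $k=1$, take $P=P_1$, $t_\zeta=1+\zeta$, and $x_\zeta=x[1+\zeta,1]$. The proof is then complete.

Suppose that $k\ge2$. By (11), $O_i+O_i^{-1}=2\omega_iI$, and hence $\langle e,O_i^je\rangle=\mathsf T_j(\omega_i)$. At $x[r,\omega]$ we therefore have

$$\langle e,h_{ij}\rangle=\eta_j(r)\mathsf T_j(\omega_i),\qquad\langle e,p_1\rangle=\chi(r).$$

Expand $\omega_i^a$ in Chebyshev polynomials and use Proposition 9(iii). This gives affine functions $Y_0,\dots,Y_{k-1}$ of $x$ whose values at $x[r,\omega]$ are

$$Y_0=(r-1)A_0(r),\qquad Y_i=\omega_i^a+(r-1)A_i(r,\omega_i)\quad(1\le i\le k-1).\tag{25}$$

Here the $A_i$ are analytic and $A_0(1)\ne0$. Scale $Y_0$ so that $A_0(1)\ne A_{k-1}(1,0)$, and define

$$P=P_1+\sum_{i=1}^{k-2}(t_{i+1}-Y_i)^2+(Y_0-Y_{k-1})^2.\tag{26}$$

This again has the form (20). At $(x[r,\omega],r\omega)$, the added squares vanish exactly when

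$$\begin{aligned}r\omega_{i+1}&=\omega_i^a+(r-1)A_i(r,\omega_i),\qquad1\le i\le k-2,\\\omega_{k-1}^a&=(r-1)\big(A_0(r)-A_{k-1}(r,\omega_{k-1})\big).\end{aligned}\tag{27}$$

For $r=1$, this means $\omega_1=\dots=\omega_{k-1}=0$. This proves (i).

For (ii), put $\omega_1=\zeta$. At $r=1$ and $\omega_1=\dots=\omega_{k-1}=0$, the Jacobian of (27) with respect to $(\omega_2,\dots,\omega_{k-1},r)$ is triangular and invertible. We can therefore solve (27) for small $\zeta$. Choose $\omega_k>0$ so that $\|\omega\|=1$.

The last equation of (27) gives $r-1=O(|\omega_{k-1}|^a)$. Now proceed downward from $i=k-2$ to $i=1$. At each stage, $r-1=O(|\omega_{i+1}|^2)$ is already known, so the $i$th equation gives $\omega_{i+1}=O(|\omega_i|^a)$. It follows that

$$r-1=O\big(\zeta^{a^{k-1}}\big).$$

Take $x_\zeta=x[r,\omega]$ and $t_\zeta=r\omega$. By (24), $P(x_\zeta,t_\zeta)=O(\zeta^{Ka^{k-1}})=O(\zeta^{2a^m})$. The first coordinate of $t_\zeta$ is $r\zeta\ge\zeta/2$, which proves (ii). $\square$

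### 4.3. Ellipsoidal Constraints

**Theorem 11.** *Let $m\ge2$, $a\ge2$, and $n\ge2^m(m+1)a+m-1$. There is an ellipsoidal problem (NP) with $n$ variables, $m$ constraints, and $f^*=0$ that has the following properties.*

*(i) Slater's condition holds, and $S^*$ consists of two points. At each of them, all constraints are active, their gradients are linearly independent, and all multipliers are positive.*

*(ii) For small $\zeta>0$, there are points $y_\zeta\in S$ such that*

$$\operatorname{dist}(y_\zeta,S^*)\ge\zeta/4,\qquad f(y_\zeta)=O(\zeta^{2a^m}).\tag{28}$$

*Proof.* It suffices to treat $n=2^m(m+1)a+m-1$. Extra variables can be introduced by adding their squared norm to $f$ and to every $c_i$.

Take $P$ from Proposition 10. In the variables $y=(x,z)$, with $z\in\mathbf R^k$, define

$$F(y)=q(x)-\langle z,Cz\rangle,\qquad(g_1,\dots,g_k)(y)=Q(x)-Cz.$$

Put $\bar z(x)=C^{-1}Q(x)$ and $\bar F(x)=F(x,\bar z(x))$. Then

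$$P(x,t)=\bar F(x)+\langle t-\bar z(x),C(t-\bar z(x))\rangle.\tag{29}$$

Hence $\bar F\ge0$ on $E_\varepsilon$. The solutions of $F=g_0=g_1=\dots=g_k=0$ are exactly the two zeros of $P$. At these points, $\nabla g_0,\dots,\nabla g_k$ are linearly independent, because $C$ is invertible and $\nabla g_0\ne0$ has no $z$-component.

For small $\delta>0$, the function

$$c_m=g_0-\delta F=(g_0-\delta q)(x)+\delta\langle z,Cz\rangle$$

is strictly convex. On $\{c_m\le0\}$, the component $x$ lies in a ball independent of $\delta$. The function $\bar F$ is locally Lipschitz, and $\operatorname{dist}(x,E_\varepsilon)$ is at most a constant times $|g_0(x)|$. Hence $\bar F\ge-L|g_0|$ on this ball, with $L$ independent of $\delta$.

Fix $\delta$ so small that, in addition, $L\delta\le1/2$ and $\nabla c_m,\nabla g_1,\dots,\nabla g_k$ are independent at the two zeros. Then fix $\delta'>0$ so small that

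$$c_i=c_m+\delta'g_i,\qquad1\le i\le k,$$

are strictly convex. Let $S=\{y\mid c_1(y)\le0,\dots,c_m(y)\le0\}$.

On the compact set $S$, the identity $g_0=c_m+\delta F$ gives, for some constant $L'$,

$$F\ \ge\ \bar F-L'\sum_{i=1}^k|g_i|\ \ge\ -L|c_m|-\tfrac12|F|-L'\sum_{i=1}^k|g_i|.$$

Since $g_i=(c_i-c_m)/\delta'$, there is $M>0$ such that $F\ge-M\sum_{i=1}^m|c_i|$ on $S$. Define

$$f=F-(M+1)\sum_{i=1}^mc_i.\tag{30}$$

Then $f\ge\sum_i|c_i|$ on $S$. A feasible point thus has $f=0$ exactly when $F$ and all the $c_i$ vanish. Hence $f^*=0$, and $S^*$ consists of the two zeros of $P$.

At these points the constraint gradients are independent, which implies Slater's condition. Both points also minimize $f+\sum_ic_i$ over $S$. Their multipliers for $f$ are therefore at least $1$. This proves (i).

Finally, put $y_\zeta=(x_\zeta,\bar z(x_\zeta))$. By (29),

$$0\le F(y_\zeta)\le P(x_\zeta,t_\zeta),\qquad\|\bar z(x_\zeta)-t_\zeta\|=O(\zeta^{a^m})=o(\zeta).$$

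At $y_\zeta$, every $c_i$ equals $-\delta F(y_\zeta)\le0$. Thus $y_\zeta\in S$ and $f(y_\zeta)=(1+(M+1)m\delta)F(y_\zeta)$. Proposition 10(ii) now gives (28). $\square$

**Theorem 12.** *For $m\ge2$ and $n\ge2^{m+1}(m+1)+m-1$, one has*

$$2\left\lfloor\frac{n-m+1}{2^m(m+1)}\right\rfloor^m\ \le\ \kappa(n,m)\ \le\ 2^{m+1}\binom{n-1}{m}.\tag{31}$$

*In particular, $\kappa(n,m)=\Theta(n^m)$ for every fixed $m\ge2$.*

*Proof.* The upper bound is Corollary 6 with $X=S$. For the lower bound, take $a$ to be the integer part in (31). Inserting the points (28) into (2) and letting $\zeta\downarrow0$ gives $\kappa\ge2a^m$. $\square$

The same problems limit error bounds in terms of $\phi$, the Kurdyka–Łojasiewicz exponent, and the speed of feasible descent methods.

**Corollary 13.** *Consider the problem of Theorem 11, and put $\kappa=2a^m$. Let $\alpha,\gamma,\sigma>0$.*

*(i) If $\kappa'>0$ and $\operatorname{dist}(y,S^*)^{\kappa'}\le\gamma\phi(y)$ for all $y\in S$ with $f(y)\le\alpha$, then $\kappa'\ge2\kappa-2$.*

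*(ii) If $\theta\in[0,1)$ and $f(y)^\theta\le\gamma\|\nabla_Sf(y)\|$ for all $y\in S$ with $0<f(y)\le\alpha$, then $\theta\ge1-1/\kappa$.*

*(iii) There is $c>0$ such that the following holds for small $\zeta>0$. Every sequence $\{y^\ell\}\subset S$ with $y^0=y_\zeta$ and*

$$f(y^\ell)-f(y^{\ell+1})\ge\sigma\|y^{\ell+1}-y^\ell\|^2$$

*satisfies $\operatorname{dist}(y^\ell,S^*)\ge\zeta/8$ for all $\ell\le c\,\zeta^{2-\kappa}$.*

*Proof.* We use the usual Ekeland argument. For $\theta\in[0,1)$, put $\tau=8f(y_\zeta)^{1-\theta}/\zeta$, and let $y'$ minimize $f^{1-\theta}+\tau\|\cdot-y_\zeta\|$ over $S$. Then $f(y')\le f(y_\zeta)$ and $\|y'-y_\zeta\|\le\zeta/8$. Hence $\operatorname{dist}(y',S^*)\ge\zeta/8$, and in particular $f(y')>0$. The first-order condition at $y'$ gives

$$(1-\theta)f(y')^{-\theta}\|\nabla_Sf(y')\|\le\tau=O(\zeta^{\kappa(1-\theta)-1}).$$

Letting $\zeta\downarrow0$ proves (ii). For $\theta=0$, Lemma 1 gives $\phi(y')=O(\zeta^{2\kappa-2})$, which proves (i).

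For (iii), summation and the Cauchy–Schwarz inequality give $\|y^\ell-y^0\|^2\le\ell f(y_\zeta)/\sigma$. The claim follows from (28). $\square$

*Remark.* Theorem 12 determines the order in $n$ for fixed $m$. It does not determine the leading constant, which for $m=2$ is only located between $1/72$ and $4$, or the dependence on $m$. The problems of Theorem 11 are worst cases, and their coefficients are obtained from the implicit function theorem rather than in closed form.
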